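\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Sob}{\mathscr W^{1,p}}
\newcommand{\Wq}{W_{\mathrm{quasi}}}
\newcommand{\Jl}{J_{\mathrm{lin}}}
\newcommand{\Jn}{J_{\mathrm{null}}}
\newcommand{\Exc}{\mathcal E_\rho}

\begin{document}

\title{Convex or NP-hard: a dichotomy for traction problems in nonlinear elasticity with energies of $p$-growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear program on occupation measures computes the minimal energy of an elastic body whenever the quasiconvex envelope of the stored energy is convex. It has been asked whether constraints on the minors of the gradient extend this to polyconvex and quasiconvex energies. For traction problems we prove that they add no further energy. Fix a continuous stored energy with two-sided $p$-growth, $p>1$, in dimension at least two, and let the body and the dead load vary. If the quasiconvex envelope is not convex, then the linear program with all constraints on minors has a gap for some polyhedral body and polynomial load. Moreover, approximating the minimal energy to inverse polynomial accuracy is NP-hard under Turing reductions. If the envelope is convex, there is never a gap, and for polynomial energies with rational coefficients this accuracy is reached in polynomial time. In particular, every non-convex polyconvex energy with this growth is on the hard side. For the Dirichlet problem without loads, we give isotropic polyconvex quartic energies and non-injective boundary data on a square for which the relaxation is wrong by an arbitrarily large factor.
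\end{abstract}

\section{Introduction}

\subsection{Stored energy minimization under dead loads}

Throughout, $n\ge2$ and $m\ge1$. Elasticity corresponds to $m=n\in\{2,3\}$. A \emph{body} is a bounded connected open set $\Omega\subset\R^n$ which, near each boundary point, is the epigraph of a Lipschitz function. A \emph{load} is a field $T\in\mathscr L^\infty(\Omega;\R^{m\times n})$. We write $F:G$ for the Frobenius product. For a homogeneous material with stored energy density $W$, the traction problem is
\begin{equation}\label{eq:cov}
J(\Omega,T):=\inf_{y\in\Sob(\Omega;\R^m)}\int_\Omega\bigl(W(\nabla y)-T:\nabla y\bigr)\,dx .
\end{equation}
When $T$ is smooth, the last term is the work of the body force $-\operatorname{div}T$ and of the surface traction $T\nu$, where $\nu$ is the outer normal.

\begin{assumption}[Two-sided growth]\label{ass:growth}
The function $W:\R^{m\times n}\to[0,\infty)$ is continuous, and for some $p>1$ and $c_0,c_1,c_2>0$,
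\[
c_1|F|^p-c_0\le W(F)\le c_2(1+|F|^p)\qquad\text{for all }F.
\]
\end{assumption}

This assumption is in force in the whole paper. The quasiconvex envelope $\Wq$ is the largest quasiconvex function below $W$. We abbreviate it to $V$. The following facts are classical, see \cite[Chs.~2, 6, 8, 9]{Dac}.

\begin{theorem}[Relaxation]\label{thm:relax}
The function $V$ is rank-one convex, satisfies Assumption~\ref{ass:growth}, and
\begin{equation}\label{eq:lip}
|V(F)-V(G)|\le C(1+|F|+|G|)^{p-1}|F-G|.
\end{equation}
The functional $y\mapsto\int_\Omega V(\nabla y)$ is sequentially weakly lower semicontinuous on $\Sob$. For each $y\in\Sob$ there are $y_k\in y+\mathscr C_c^\infty(\Omega;\R^m)$ with $y_k\rightharpoonup y$ and $\int_\Omega W(\nabla y_k)\to\int_\Omega V(\nabla y)$. Consequently $J$ is unchanged, and is attained, when $W$ is replaced by $V$.
\end{theorem}

\subsection{Occupation measures and minors}

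The occupation measure of a Lipschitz map $y$ is the image of Lebesgue measure under $x\mapsto(x,y(x),\nabla y(x))$. For a smooth $(n-1)$-form $\omega$ on $\R^n\times\R^m$, put
\[
\mathcal N\omega(x,y,Z):=d\omega(x,y)\bigl[(e_1,Ze_1),\dots,(e_n,Ze_n)\bigr].
\]
This null Lagrangian is an affine combination of the minors of $Z$, with coefficients depending on $(x,y)$. By the Stokes theorem, every occupation measure satisfies
\begin{equation}\label{eq:stokes}
\int\mathcal N\omega\,d\mu=0\quad\text{whenever $\omega$ vanishes for $x$ outside a compact subset of $\Omega$.}
\end{equation}
We consider the linear program (LP)
\begin{equation}\label{eq:LP}
\Jn(\Omega,T):=\inf_\mu\int\bigl(W(Z)-T(x):Z\bigr)\,d\mu\quad\text{s.t. \eqref{eq:stokes}},
\end{equation}
where $\mu$ ranges over the nonnegative compactly supported measures on $\overline\Omega\times\R^m\times\R^{m\times n}$ whose $x$-marginal is Lebesgue measure. Such measures are called closed in \cite{BB}, and the related lifting to currents is used numerically in \cite{MC}. Keeping only the forms which contain no $dy_j$ gives the usual occupation measure LP, with value $\Jl$. Lipschitz maps are dense in $\Sob$, so
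\[
\Jl\le\Jn\le J.
\]

We call $\mu$ \emph{two-sheeted} if, over some neighbourhood of each point of $\overline\Omega$, it is the mean of the occupation measures of two Lipschitz maps. A partition of unity in $x$ shows that such a measure is feasible in \eqref{eq:LP}. It also remains feasible if boundary measures are added to the LP, since the traces of its two sheets supply them.

\subsection{Hidden convexity and its possible extensions}

The occupation measure LP is exact for convex problems \cite{HKKR}. Henrion, Korda, Kru\v z\'ik and Sehnalov\'a \cite[Prop.~1]{HKKS} deduced, for Dirichlet conditions, that it is exact as soon as $\Wq$ is convex. By a formula of Le Dret and Raoult, this covers the convex functions of the Cauchy-Green tensor $F^TF$, such as $|F^TF-I|^2$. These non-convex problems can therefore be solved by semidefinite optimization.

Such energies do not distinguish rotations from reflections. A model energy which does is
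\begin{equation}\label{eq:model}
W_\lambda(F):=|F|^4-8\det F+4+\lambda(\det F-1)^2,\qquad F\in\R^{2\times2},\ \lambda\ge0 .
\end{equation}
It is polyconvex and invariant under left and right rotations. Since
\[
W_\lambda(F)=\bigl(|F|^4-4(\det F)^2\bigr)+(4+\lambda)(\det F-1)^2,
\]
it is nonnegative and vanishes exactly on $SO(2)$. The concluding section of \cite{HKKS} sets as its main goal a no-gap theorem for polyconvex and quasiconvex energies, and proposes to use the minors. There is some reason for optimism: for linear Dirichlet data, the constraints on minors and Jensen's inequality make the LP exact for every polyconvex energy.

The known counterexamples do not decide the question. The one of Fantuzzi and Tobasco \cite{FT} concerns a double-well energy and the LP without minors. The one of Korda and R\'ios-Zertuche \cite{KR} uses a Lagrangian whose dependence on $(x,y)$ is tailored to a double cover. In the other direction, polyconvex envelopes can be approximated by semidefinite optimization \cite{FHKMW}. Combining finite elements with the moment-SOS hierarchy gives a convergent method for quasiconvex polynomial energies \cite{FF}, with no polynomial bound on its cost. Non-convex elasticity is often expected to be NP-hard, see e.g.\ \cite{Gao}, but we know of no earlier proof for a fixed homogeneous material.

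\subsection{Contribution}

We show that, for traction problems, the sufficient condition of \cite{HKKS} is also necessary. Unless $\mathrm P=\mathrm{NP}$, it is necessary for any efficient method. To make this precise, fix $W$ and consider the following computational problem.

\medskip\noindent
\textsc{Energy}$(W)$. \emph{Input:} an integer $k\ge1$ written in unary, a body $\Omega\subset[0,k]^n$ which is the interior of a union of closed unit lattice cubes, and a load $T$ which on each cube is a constant rational matrix of norm at most $k$. \emph{Output:} a rational number within $1/k$ of $J(\Omega,T)$.

\begin{theorem}[Dichotomy]\label{thm:main}
Let $n\ge2$, $m\ge1$, and let $W$ satisfy Assumption~\ref{ass:growth}.
\begin{enumerate}
\item[(A)] If $\Wq$ is convex, then $\Jl=\Jn=J$ for every body and every load. If in addition $W$ is a polynomial with rational coefficients, then \textup{\textsc{Energy}}$(W)$ is solvable in polynomial time.
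\item[(B)] If $\Wq$ is not convex, then there are a polyhedral body and a polynomial load for which some two-sheeted measure has cost less than $J$, so that $\Jn<J$. Moreover, \textup{\textsc{Energy}}$(W)$ is NP-hard under polynomial-time Turing reductions.
\end{enumerate}
\end{theorem}

The equality in (A) is the argument of \cite{HKKR,HKKS}. The main result is (B). It requires no smoothness, symmetry or computability of $W$, and it applies however weak the non-convexity is.

\begin{corollary}\label{cor:solids}
Under Assumption~\ref{ass:growth}, case (B) holds in each of the following situations:
\begin{enumerate}
\item[(i)] $W$ is quasiconvex, for instance polyconvex, and not convex;
\item[(ii)] $m=n\le p$, $W$ vanishes on $SO(n)$, and $W(F)>0$ whenever $\det F\le0$.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (i), $V=W$. In case (ii), $\det\ge2c>0$ on the compact set $\{W=0\}$. Hence $W\ge\gamma(1+|F|^p)$ on $\{\det\le c\}$ for some $\gamma>0$, and so $c-\det F\le CW(F)$ for all $F$. The left side is quasiconvex, thus $V(0)>0$. But $V$ vanishes on $SO(n)$, and $0\in\conv SO(n)$.
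\end{proof}

We also answer the question of \cite{HKKS} negatively in its original setting of Dirichlet conditions and no loads. Theorem~\ref{thm:dirichlet} gives an arbitrarily large ratio $J/\Jn$ for the energies \eqref{eq:model} on a square, with boundary data that are not injective.

Theorem~\ref{thm:main} is a continuum counterpart of the theorem of Thapper and \v Zivn\'y \cite{TZ}, by which a finite-valued constraint satisfaction problem is either solved by its basic LP or NP-hard. Convexity also separates the hard cases from the others for semialgebraic constraints in \cite{BJO}. In those works, a constraint may be imposed on any tuple of variables. Here we can only choose a shape and a load, so each constraint has to be built from the given material, and for $n=2$ without crossings.

\subsection{Outline}

Section~\ref{sec:convex} introduces ground states and proves (A). In Section~\ref{sec:networks}, a fixed point argument produces a loaded cube with a non-convex response, and copies of it are combined into a switch with two positions. Section~\ref{sec:bodies} turns these idealized networks into bodies. Section~\ref{sec:hard} proves (B). The Dirichlet example is in Section~\ref{sec:example}, and Section~\ref{sec:conclusion} lists what remains open.

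\section{Ground states and the convex case}\label{sec:convex}

\subsection{Ground states under a constant load}

Let $f\in\{V,W\}$, let $f^*$ be its Legendre transform, and for a matrix $T$ put
\[
f_T(F):=f(F)-T:F+f^*(T)\ge0,\qquad K_T:=\{F:V_T(F)=0\}.
\]
Thus $K_T$ is the set of minimizers of $F\mapsto V(F)-T:F$. It is nonempty and compact, and it stays bounded when $T$ does. Since $f_T$ is continuous and superlinear,
\begin{equation}\label{eq:dominate}
\left.\begin{array}{l}
\psi\text{ continuous},\ \ \psi\le C(1+|\cdot|),\\
\psi<0\text{ on }\{f_T=0\}
\end{array}\right\}
\ \Longrightarrow\ \psi\le Mf_T\ \text{ for some }M>0.
\end{equation}
We call a matrix $F$ \emph{rigid} if $K_T=\{F\}$ for some $T$.

\begin{lemma}\label{lem:ground}
(a) If $T\in\partial f^{**}(F)$, then $F\in\conv\{f_T=0\}$. In particular, if $V$ is not convex, then some $K_T$ is not convex.

(b) Every matrix is a convex combination of rigid matrices.
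\end{lemma}

\begin{proof}
(a) We have $(f_T)^{**}(F)=0$. If $F$ were outside the hull, some affine $\psi$ would be negative on $\{f_T=0\}$ and positive at $F$. Then \eqref{eq:dominate} would give $(f_T)^{**}(F)>0$. For the second claim, choose $F$ with $V^{**}(F)<V(F)$. Then $F\in\conv K_T\setminus K_T$.

(b) Since $K_T\subset\partial V^*(T)$, the matrix $\nabla V^*(T)$ exists and is rigid for almost every $T$. If (b) failed, all rigid matrices would lie in a half-space $\{F:A:F\le c\}$ with $A\ne0$. This would give $V^*(sA)\le V^*(0)+cs$ for $s\ge0$. That contradicts $V^*(sA)\ge sA:F-V(F)$ when $A:F>c$ and $s$ is large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(A)}

Let $V$ be convex, so that $V=W^{**}$. Let $\mu$ be feasible for $\Jl$, and let $\bar y(x)$, $\bar Z(x)$ be its conditional means given $x$. They are bounded. Constraint \eqref{eq:stokes} for coefficients of the form $\psi(x)y_j$ says that $\nabla\bar y=\bar Z$ in distributions. By Jensen's inequality, the cost of $\mu$ is at least
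\[
I(\bar y):=\int_\Omega\bigl(V(\nabla\bar y)-T:\nabla\bar y\bigr)dx\ge J .
\]
Hence $\Jl=J$.

Now let $W$ be a rational polynomial and let $(k,\Omega,T)$ be an input. The letter $P$ stands for a polynomial in $k$ which may change from line to line. Let $y$ minimize $I$. Comparison with $0$ gives $\|\nabla y\|_p\le P$.

\emph{Smoothing.} For each lattice point $a\in\overline\Omega$, the body coincides in $a+(-1,1)^n$ with $a+\Gamma_a$, where $\Gamma_a$ belongs to a finite list of open cones. By the Lipschitz property, there is a smooth probability density $\varphi_a$ supported in the unit ball, depending only on $\Gamma_a$, such that $\Gamma_a+tb\subset\Gamma_a$ for all $t>0$ and all $b$ in its support. Take a smooth partition of unity $\chi_a=\chi(\cdot-a)$ with $\chi$ supported in $[-3/4,3/4]^n$. For $h<1/4$ set
\[
y_a(x):=\int y(x+hb)\varphi_a(b)\,db,\qquad y^h:=\sum_a\chi_ay_a .
\]
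Then $\nabla y^h=\sum_a\chi_a\nabla y_a+r$, where $r=\sum_a(y_a-y)\otimes\nabla\chi_a$ satisfies $\|r\|_p\le Ph$. Jensen's inequality, the substitution $x'=x+hb$ and $V\ge0$ give
\[
\int_\Omega V\Bigl(\sum_a\chi_a\nabla y_a\Bigr)\le(1+Ch)\int_\Omega V(\nabla y).
\]
Extend $T$ by zero. The same substitution gives $\int_\Omega T:\sum_a\chi_a\nabla y_a=\int_\Omega T^h:\nabla y$, where $T^h(x)=\sum_a\int(\chi_aT)(x-hb)\varphi_a(b)\,db$. The difference $T^h-T$ is $O(k)$ within distance $h$ of the facets of the cubes, and $O(kh)$ elsewhere. With H\"older's inequality and \eqref{eq:lip} we obtain
\[
I(y^h)\le J+Ph^{1-1/p}.
\]
Fix $h=1/P$ so that the last term is at most $1/(3k)$.

\emph{Interpolation.} Further differentiation gives $\|\nabla^jy^h\|_p\le Ph^{1-j}$ for $1\le j\le n+2$. By the Sobolev embedding on each cube, $\nabla y^h$ and $\nabla^2y^h$ are bounded by $P$. Hence the piecewise affine interpolant $\hat y$ on a standard simplicial mesh of size $1/P$ satisfies $|\nabla\hat y|\le P$ and $I(\hat y)\le J+2/(3k)$.

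\emph{A finite LP.} Let $F$ be a value of $\nabla\hat y$. The subgradients of $V$ at $F$ have norm at most $P$. By Lemma~\ref{lem:ground}(a) and coercivity, $F$ is a convex combination $\sum\theta_iF_i$ with $|F_i|\le P$ and $\sum\theta_iW(F_i)=V(F)$. Write each $F_i$ as a convex combination of the neighbouring points of a cubic grid of matrices of radius $P$ and spacing $1/P$. Since $W$ is a polynomial, the spacing can be chosen so that the total energy increases by at most $1/(3k)$.

Consider the LP whose unknowns are the nodal values on the mesh and, for each simplex, a probability vector on the matrix grid whose mean is the gradient on that simplex. Its cost is the integral of the expectation of $W(Z)-T:Z$. We have shown that its value is at most $J+1/k$. It is at least $J$ by Jensen's inequality. As $m$ and $n$ are fixed, this LP has polynomial size and is solvable in polynomial time. \qed

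\section{Networks with two positions}\label{sec:networks}

In Sections~\ref{sec:networks} to~\ref{sec:hard} we assume that $V$ is not convex.

\subsection{A cube with a non-convex response}

Let $Q=[0,1]^n$, with centre $c$. Fix distinct points $x_0,x_1,\dots$ which are dense in $\partial Q$ and lie in the relative interiors of facets. For a compact set $K$ of matrices, let
\[
U(K):=\{u:Q\to\R^m\text{ Lipschitz}:\ u(x_0)=0,\ \nabla u\in K\text{ a.e.}\},
\]
with the uniform topology. If $T_k\to T$ and $u_k\in U(K_{T_k})$, then $V_T(\nabla u_k)\to0$ uniformly. By the Arzel\`a-Ascoli theorem and lower semicontinuity,
\begin{equation}\label{eq:compact}
\text{a subsequence of $(u_k)$ converges to an element of $U(K_T)$.}
\end{equation}

\begin{proposition}\label{prop:cube}
There are a matrix $T_*$, an index $j\ge1$ and $z_1,\dots,z_{j-1}\in\R^m$ such that the set
\begin{equation}\label{eq:response}
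\{u(x_j):\ u\in U(K_{T_*}),\ u(x_i)=z_i\text{ for }1\le i<j\}
\end{equation}
is not convex.
\end{proposition}

The point is that the non-convexity is visible at a single boundary point, once finitely many others are held fixed. Step~1 below is the minimal face argument known from the study of equality of semiconvex hulls \cite{Zhang,DKK}.

\begin{proof}
\emph{Step 1: a minimal non-convex face.} Choose a non-convex $K_{T_0}$ by Lemma~\ref{lem:ground}. Consider the sets obtained from $K_{T_0}$ by passing finitely many times to the subset on which a linear function is minimal. Let $K$ be a non-convex one whose affine hull has the least dimension. Put $\Phi=\conv K$, and let $L$ be the linear space parallel to $\Phi$. Since $K$ is the intersection of $K_{T_0}$ with an affine space, $K=K_{T_0}\cap\Phi$.

If $H$ is a supporting hyperplane of $\Phi$ within its affine hull, then $K\cap H$ is convex by minimality, so $K\cap H=\Phi\cap H$. Thus $K$ contains the relative boundary of $\Phi$. Pick $F_*\in\Phi\setminus K$. The space $L$ contains no matrix of rank one. Otherwise $F_*$ would lie on a rank-one segment with endpoints in $K$, and rank-one convexity would give $V_{T_0}(F_*)=0$.

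We also need the following property of $K$. If $\psi$ is continuous, $\psi\le C(1+|\cdot|)$ and $\psi<0$ on $K$, then there are $M>0$ and an affine function $a$ such that
\begin{equation}\label{eq:select}
g:=MV-a\quad\text{vanishes on $K$ and satisfies $g\ge\psi$ everywhere.}
\end{equation}
For $K_{T_0}$ this is \eqref{eq:dominate}. Suppose it holds for $K'$, and let $K''=K'\cap\{a'=0\}$, where $a'$ is affine and nonnegative on $K'$. If $\psi<0$ on $K''$, then $\psi-M'a'<0$ on $K'$ for large $M'$, by compactness. Take $g$ for $K'$ and $\psi-M'a'$. Then $g+M'a'$ works for $K''$ and $\psi$. The property follows by induction.

\emph{Step 2: reading the central gradient from the boundary.} Let $\Pi$ be the orthogonal projection onto $L^\perp$. By Step~1, $|\Pi(b\otimes\zeta)|\ge\gamma|b||\zeta|$ for some $\gamma>0$. A Lipschitz map $w$ with $\nabla w\in L$ therefore solves the strongly elliptic system $\operatorname{div}(\Pi\nabla w)=0$, which has constant coefficients. By interior regularity \cite[Ch.~4]{GM}, $w$ is smooth inside $Q$ and $|\nabla w(c)|\le C\sup|w|$. If moreover $w=0$ on $\partial Q$, then $w=0$, because Plancherel's theorem gives $\int|\Pi\nabla w|^2\ge\gamma^2\int|\nabla w|^2$.

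Apply this to $u-F_*x$ and to $u-u'$, for $u,u'\in U(K)$. We find that $u\mapsto\nabla u(c)$ is continuous from $U(K)$ to $K$, and that
\[
\tau u:=(u(x_j))_{j\ge1}\in(\R^m)^{\mathbb N}
\]
is injective on $U(K)$. The set $U(K)=U(K_{T_0})\cap U(\Phi)$ is compact. By the Tietze extension theorem there is a map $\Theta:(\R^m)^{\mathbb N}\to L$, continuous for the product topology, with
\[
\Theta(\tau u)=\nabla u(c)-F_*\ne0\qquad\text{for all }u\in U(K).
\]

\emph{Step 3: a family of loads.} Let $B$ be the closed unit ball of $L$. We claim that there are a matrix $T_1$ and a number $M>0$ such that
\begin{equation}\label{eq:strict}
\xi:\Theta(\tau u)>-|\Theta(\tau u)|\qquad\text{for all }\xi\in B,\ u\in U(K_{T_1+\xi/M}).
\end{equation}
Given $\delta>0$, apply \eqref{eq:select} to $\psi=2\dist(\cdot,K)-\delta$, and put $T_1=\nabla a/M$. Each $F\in K_{T_1+\xi/M}$ minimizes $g(F)-\xi:F$. Comparison with the points of $K$ yields
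\[
2\dist(F,K)-\delta\le g(F)\le\xi:F-\max_{F'\in K}\xi:F'\le\dist(F,K).
\]
Since $F_*\in\conv K$, it follows that
\begin{equation}\label{eq:near}
\dist(F,K)\le\delta,\qquad\xi:(F-F_*)\ge-\delta .
\end{equation}
Suppose that \eqref{eq:strict} fails for each $\delta$, at some pair $(\xi_\delta,u_\delta)$. Along a sequence $\delta\to0$ these pairs converge to a pair $(\xi,u)$, and the gradients converge weakly*. By \eqref{eq:near}, lower semicontinuity gives $\nabla u\in K_{T_0}$ and convexity gives $\nabla u\in\Phi$. So $u\in U(K)$. Moreover $\xi:(\nabla u-F_*)\ge0$ almost everywhere, hence also at $c$. Thus $\xi:\Theta(\tau u)\ge0$. But the continuity of $\Theta$ gives $\xi:\Theta(\tau u)\le-|\Theta(\tau u)|<0$. This proves the claim.

\emph{Step 4: a fixed point.} For $\xi\in B$, let $S_j(\xi,z_1,\dots,z_{j-1})$ be the set \eqref{eq:response} with $T_*=T_1+\xi/M$. Suppose that all these sets are convex. By \eqref{eq:compact}, the map $S_j$ has a compact graph, so the set $D_j$ on which it is nonempty is compact. Affine maps show that $D_1=B$. All values lie in a fixed closed ball $B'\subset\R^m$. Extend $S_j$ outside $D_j$ by
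\[
\widehat S_j(w):=\conv\bigcup\{S_j(w'):\ w'\text{ is a point of $D_j$ nearest to }w\}.
\]
This map has nonempty convex values in $B'$, and a closed graph by Carath\'eodory's theorem. By our supposition it equals $S_j$ on $D_j$.

The Kakutani-Fan-Glicksberg theorem \cite[Ch.~17]{AB} states that a set-valued self-map of a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point, provided it has a closed graph and nonempty convex values. Apply it on $B\times(B')^{\mathbb N}$ to
\[
(\xi,z)\longmapsto\operatorname*{argmin}_{\xi'\in B}\ \xi':\Theta(z)\ \times\ \prod_{j\ge1}\widehat S_j(\xi,z_1,\dots,z_{j-1}).
\]
Let $(\xi,z)$ be a fixed point. If $(\xi,z_1,\dots,z_{j-1})\in D_j$, then $z_j\in S_j(\xi,z_1,\dots,z_{j-1})$, and so $(\xi,z_1,\dots,z_j)\in D_{j+1}$. By induction this holds for all $j$. By compactness, $z=\tau u$ for some $u\in U(K_{T_1+\xi/M})$. The first component gives $\xi:\Theta(\tau u)=-|\Theta(\tau u)|$, which contradicts \eqref{eq:strict}.
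\end{proof}

\subsection{Series and parallel connections}

Fix $T_*$ as in Proposition~\ref{prop:cube}. A \emph{network} is a connected finite union of \emph{cells} and \emph{wires} in $\R^n$, subject to the following rules.
\begin{itemize}
\item The cells are pairwise disjoint closed cubes parallel to the axes.
\item The wires are closed segments parallel to the axes. Their endpoints are the \emph{nodes}. Each wire $[x,x']$ carries a prescribed \emph{increment} $b\in\R^m$.
\item Two wires meet at most in a common endpoint. A wire meets a cell at most in one endpoint, lying in the relative interior of a facet orthogonal to the wire.
\end{itemize}
A \emph{state} is an $\R^m$-valued function $u$ on the cells and nodes, which is Lipschitz with $\nabla u\in K_{T_*}$ a.e.\ on each cell, and satisfies $u(x')-u(x)=b$ for each wire.

An \emph{element} is a network contained in a box and meeting the boundary of the box in exactly two nodes $x^-,x^+$, the centres of the facets orthogonal to $e_1$. Its \emph{response} is the set of values $u(x^+)-u(x^-)$ over all states. It is compact by \eqref{eq:compact}. Let $\mathcal S$ be the family of nonempty responses. By a homothety we mean a map $z\mapsto tz+b$ with $t\in\R\setminus\{0\}$.

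\begin{lemma}\label{lem:closure}
The family $\mathcal S$ contains a non-convex set. It is closed under homotheties, Minkowski sums, and nonempty finite intersections.
\end{lemma}

\begin{proof}
Put $Q$ inside a larger box, and join $x_j$ to $x^+$ by a simple path of wires with zero increments. The complement of this path in the region between $Q$ and the boundary of the box is connected, also when $n=2$. In this complement, join $x_0,\dots,x_{j-1}$ and $x^-$ by a connected system of wires. Take as its increments the differences of the function which equals $z_i$ at $x_i$ for $1\le i<j$, and $0$ at all other nodes. The response of this element is the set \eqref{eq:response}.

Dilating an element and its increments by $t>0$ multiplies the response by $t$. Appending a wire translates the response. Connecting two elements in series adds their responses, and connecting them in parallel intersects them. To change the sign of a response, lead a new left terminal around one side of the box to $x^+$, and lead $x^-$ around the other side to a new right terminal. None of these connections needs a crossing.
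\end{proof}

These operations suffice to isolate two points. Let $B_\delta$ be the open ball of radius $\delta$ about $0$ in $\R^m$.

\begin{proposition}[Switches]\label{prop:switch}
There is $v\in\R^m\setminus\{0\}$ with the following property. For every nonempty $D\subset\{-2,-1,0,1,2\}$ and every $\delta>0$, some $S\in\mathcal S$ satisfies
\[
Dv\subset S\subset Dv+B_\delta .
\]
\end{proposition}

\begin{proof}
Let $\langle a,b\rangle$ be the intersection of all members of $\mathcal S$ that contain $a$ and $b$, or $\R^m$ if there is none. This operation commutes with homotheties. Call a set $A$ \emph{saturated} if $\langle a,b\rangle\subset A$ for all $a,b\in A$. Members of $\mathcal S$ are saturated. Homotheties, intersections and increasing unions preserve saturation. So do two further operations.

First, the sum of two compact saturated sets $A,A'$ is saturated. Indeed, let $a,b\in A$ and $a',b'\in A'$. By compactness and Lemma~\ref{lem:closure}, there are members $S\subset A+B_\delta$ and $S'\subset A'+B_\delta$ containing the respective pairs. Then $\langle a+a',b+b'\rangle\subset S+S'\subset A+A'+B_{2\delta}$, and $\delta$ is arbitrary.

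Second, if $A$ is saturated and lies on one side of a hyperplane $H$, then $A\cap H$ is saturated. Indeed, for $a,b\in A\cap H$ we have $\langle a,b\rangle\subset A\cap(a+b-A)\subset H$.

Now let $A$ be a compact, saturated, non-convex set whose affine hull has the least possible dimension $d\ge1$. Put $\Psi=\conv A$. By the second observation and minimality, $A$ contains the relative boundary of $\Psi$. It misses some point $z_*$ of the relative interior.

Suppose that $d\ge2$. Each relative interior point of $\Psi$ is the midpoint of a chord. To see this, note that the difference of its distances to the boundary in the directions $\theta$ and $-\theta$ is an odd continuous function on a connected sphere. Hence $\Psi=\frac12(A+A)$ is saturated. Choose a relative boundary point $w$ at which $\Psi$ has a unique supporting hyperplane $H$ in its affine hull. The increasing union $\bigcup_{k\ge1}(w+k(\Psi-w))$ is saturated, and it lies between an open half-space bounded by $H$ and its closure. Intersecting translates and reflections of this union shows that every translate of $H$ is saturated. The translate through $z_*$ cuts out of $A$ a saturated set of lower dimension. This set contains the relative boundary of a section of $\Psi$ but not $z_*$, so it is not convex. This contradicts minimality.

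Thus $d=1$. Write $\Psi=[a,b]$, and let $(a',b')$ be a component of $\Psi\setminus A$. We have $\langle a,b\rangle\subset[a,b]$, so by homothety $\langle a',b'\rangle\subset[a',b']$. Also $\langle a',b'\rangle\subset A$. Therefore $\langle0,v\rangle=\{0,v\}$ for $v=b'-a'$.

Call a finite set $E$ approximable if, for each $\delta>0$, some member of $\mathcal S$ lies between $E$ and $E+B_\delta$. By compactness, $\{0,v\}$ is approximable. By Lemma~\ref{lem:closure}, approximable sets are closed under homotheties, sums and nonempty finite intersections. Hence $E=\{-2,\dots,2\}v$ is approximable, and so is
\[
Dv=E\cap\bigcap_{s\in\{-2,\dots,2\}\setminus D}\bigl(E+\{s-3,s+3\}v\bigr).\qedhere
\]
\end{proof}

\section{From networks to elastic bodies}\label{sec:bodies}

Fix a network. For a wire $[x,x']$ with increment $b$, choose $F$ with $F(x'-x)=b$. By Lemma~\ref{lem:ground}(b), $F$ is a convex combination $\sum\theta_iF_i$ of rigid matrices. Subdivide the wire into parts of relative lengths $\theta_i$, with increments $\theta_iF_i(x'-x)$. Each state extends uniquely to the new nodes. We may therefore assume that every wire $\sigma=[x,x']$ has increment $F_\sigma(x'-x)$, where $K_{T_\sigma}=\{F_\sigma\}$ for some matrix $T_\sigma$.

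For $\rho>0$, let $q(x):=\rho\lfloor x/\rho\rfloor+[0,\rho]^n$ be the grid cube containing $x$. Thicken each cell or wire $X$ to the box $X^\rho:=\bigcup_{x\in X}q(x)$. Let $\Omega_\rho$ be the interior of the union of these boxes. For small $\rho$, two boxes meet only if the original pieces share a node $x$, and then their intersection is $q(x)$. A finite union of boxes containing $q(x)$ is star-shaped with respect to a ball, hence Lipschitz. So $\Omega_\rho$ is a body.

Let the load $T_\rho$ equal $T_*$ on the thickened cells and on the cubes $q(x)$ of all nodes, and $T_\sigma$ on the rest of $\sigma^\rho$. Define the nonnegative excess energy
\[
\Exc(y):=\int_{\Omega_\rho}V_{T_\rho(x)}(\nabla y(x))\,dx .
\]
By Theorem~\ref{thm:relax},
\begin{equation}\label{eq:excess}
J(\Omega_\rho,T_\rho)=\min\Exc-\int_{\Omega_\rho}V^*(T_\rho)\,dx .
\end{equation}
The next lemma says that respecting the network costs at most order $\rho^n$, while violating it costs at least order $\rho^{n-1}$. Write $[y]_x$ for the mean of $y$ over $q(x)$.

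\begin{lemma}[Realization]\label{lem:real}
(a) There is $C$ such that, for small $\rho$ and every state $u$, some Lipschitz map $y$ satisfies $\Exc(y)\le C\rho^n$ and equals $u(x)$ on $q(x)$ for each node $x$.

(b) For each $\delta>0$ there is $\eta>0$ such that the following holds for small $\rho$. If $y\in\Sob(\Omega_\rho;\R^m)$ and $\Exc(y)\le\eta\rho^{n-1}$, then there is a state $u$ with $|[y]_x-u(x)|\le\delta$ at each node $x$.
\end{lemma}

\begin{proof}
(a) On a thickened wire $\sigma^\rho$ with endpoint $x$, set $\hat u(z)=u(x)+F_\sigma(z-x)$. On a thickened cell with centre $c$ and side $s$, set
\[
\hat u(z)=u(c)+t\bigl(u(c+(z-c)/t)-u(c)\bigr),\qquad t=1+2\rho/s .
\]
These maps have gradients in $K_{T_\sigma}$ and $K_{T_*}$, respectively. On $x+[-2\rho,2\rho]^n$, for a node $x$, they differ from $u(x)$ by $O(\rho)$. There we replace $\hat u(z)$ by
\[
u(x)+\chi\bigl((z-x)/\rho\bigr)\bigl(\hat u(z)-u(x)\bigr),
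\]
where $\chi$ is Lipschitz, vanishes on $[-1,1]^n$ and equals $1$ outside $[-2,2]^n$. The pieces now agree on the cubes $q(x)$ and define a map $y$ whose gradient is bounded independently of $\rho$. The integrand of $\Exc(y)$ vanishes outside a set of volume $O(\rho^n)$.

(b) Otherwise there are $\rho_k\to0$ and maps $y_k$ with $\varepsilon_k:=\rho_k^{1-n}\mathcal E_{\rho_k}(y_k)\to0$ for which no such state exists. By \eqref{eq:dominate}, for every $\kappa>0$,
\begin{equation}\label{eq:linear}
|F|\le C(1+V_{T_*}(F)),\qquad|F-F_\sigma|\le\kappa+C_\kappa V_{T_\sigma}(F).
\end{equation}

Let $\sigma=[x,x']$ be a wire. The cube $q(x')$ is the translate of $q(x)$ along $\sigma$ by a vector within $\rho_k$ of $x'-x$. Integrating along $\sigma$ and using \eqref{eq:linear}, we get
\[
\bigl|[y_k]_{x'}-[y_k]_x-F_\sigma(x'-x)\bigr|
\le C\rho_k+\rho_k^{1-n}\int_{\sigma^{\rho_k}}|\nabla y_k-F_\sigma|
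\le C(\rho_k+\kappa)+C_\kappa\varepsilon_k .
\]
As $\kappa$ is arbitrary, the left side tends to zero.

Let $X$ be a cell, and let $a_k$ be the mean of $y_k$ over $X$. Along a subsequence, $y_k-a_k$ converges weakly in $\Sob(X)$ to a map $u_X$. By lower semicontinuity $\nabla u_X\in K_{T_*}$, so $u_X$ is Lipschitz. Let $x\in\partial X$ be a node, and let $r>0$ be small. For $\rho_k\le s\le r$, the box $X_s:=X^{\rho_k}\cap(x+[-s,s]^n)$ has sides between $s$ and $2s$. By the Poincar\'e inequality, the means of $y_k$ over $X_s$ and over a subset of comparable volume differ by at most
\[
Cs^{1-n}\int_{X_s}|\nabla y_k|\le C\bigl(s+(\rho_k/s)^{n-1}\varepsilon_k\bigr).
\]
Sum this over dyadic values of $s$, using $n\ge2$. We find that $[y_k]_x$ is within $C(r+\varepsilon_k)$ of the mean of $y_k$ over $X\cap(x+[-r,r]^n)$. Letting $k\to\infty$ and then $r\to0$ gives $[y_k]_x-a_k\to u_X(x)$.

Subtract constants so that $[y_k]_x=0$ at one node. Since the network is connected, all node means and all cell means converge along a subsequence. The limits, together with the maps $u_X$, form a state. For large $k$ this contradicts the choice of $y_k$.
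\end{proof}

\section{Relaxation gap and NP-hardness}\label{sec:hard}

We now prove Theorem~\ref{thm:main}(B). Fix $v$ as in Proposition~\ref{prop:switch}, and put $\delta=|v|/20$. For each $D$, fix an element whose response lies between $Dv$ and $Dv+B_\delta$. We call it the $D$-element.

\subsection{The gap}

As in \cite{KR}, the measure will come from a double cover. Connect three $\{-1,1\}$-elements in series, and close the loop by a path of wires with zero increments. Let $x$ be a node of this path between two collinear wires. This network has no state, because a sum of three terms $\pm v$ has norm at least $|v|>3\delta$. By Lemma~\ref{lem:real}(b) and \eqref{eq:excess}, for small $\rho$,
\[
J(\Omega_\rho,T_\rho)\ge\eta\rho^{n-1}-\int_{\Omega_\rho}V^*(T_\rho).
\]

Now cut the loop at $x$, so that a state may take different values on the two sides of $x$. The cut network has a state which starts at $0$, changes by $v,-v,v$ across the three elements, and ends at $v$. It has another which starts at $v$, changes by $-v,v,-v$, and ends at $0$. Split $q(x)$ into two halves by the section orthogonal to the wire. The construction of Lemma~\ref{lem:real}(a) turns the two states into maps $y_1,y_2$, each with excess at most $C\rho^n$, which are locally Lipschitz except across this section. On each half of $q(x)$, one map equals $0$ and the other equals $v$.

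Apply Theorem~\ref{thm:relax} in each grid cube other than $q(x)$. After adding smooth perturbations supported inside these cubes, we have
\[
\int_{\Omega_\rho}\bigl(W(\nabla y_i)-T_\rho:\nabla y_i\bigr)\le(C+1)\rho^n-\int_{\Omega_\rho}V^*(T_\rho),\qquad i=1,2 .
\]
Let $\mu$ be the mean of the occupation measures of $y_1$ and $y_2$. Near the section it is the mean of the occupation measures of the constants $0$ and $v$. So $\mu$ is two-sheeted, and for small $\rho$ its cost is less than $J(\Omega_\rho,T_\rho)$.

Fix such a $\rho$. The cost of $\mu$ is continuous in the load for the $\mathscr L^{p/(p-1)}$ norm. So is $J$, by coercivity and H\"older's inequality. The strict inequality therefore persists for a polynomial load close to $T_\rho$. \qed

\subsection{NP-hardness}

\emph{A height problem.} An instance consists of a grid of $N\times N$ squares, with edges oriented along $e_1$ and $e_2$, and a nonempty set $D_e\subset\{-2,\dots,2\}$ for each edge $e$. It is solvable if there is an integer function $h$ on the vertices whose increment along each edge $e$ lies in $D_e$.

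This problem is NP-hard. Indeed, 3-colourability of planar graphs of degree at most four is NP-complete \cite{GJS}. Such a graph can be drawn in polynomial time in a grid of polynomial size, with its edges as internally disjoint grid paths \cite{TT}. On each path, take $D_e=\{\pm1,\pm2\}$ for one grid edge and $D_e=\{0\}$ for the others. On unused grid edges, take $D_e=\{-2,\dots,2\}$. A colouring by $\{0,1,2\}$ extends to a solution, and a solution reduced modulo $3$ gives a colouring.

\emph{The body of an instance.} Place the grid in the $(x_1,x_2)$-plane, with a large fixed integer spacing $\Lambda$. Replace each edge $e$ by a \emph{link}, which consists of the $D_e$-element and of two paths with zero increments joining $x^-$ to the tail of $e$ and $x^+$ to its head. We arrange that the link coincides with $e$ outside the ball of radius $\Lambda/4$ about the midpoint of $e$. Distinct links then meet only at grid vertices. Up to translation there are finitely many links, one for each set $D$ and each of the two directions.

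Take $\rho=1/R$ with $R$ an integer, so that thickening commutes with the translations of the grid. For $\rho$ below a threshold independent of the instance, thickened links overlap only in the cubes $q(x)$ of grid vertices. Lemma~\ref{lem:real} applies to each link, with constants independent of the instance.

If $h$ is a solution, each link has a state equal to $hv$ at its two ends. The maps given by Lemma~\ref{lem:real}(a) agree on the overlaps. Hence $\min\Exc\le C_0N^2\rho^n$ for a fixed integer $C_0$.

Conversely, suppose that $\Exc(y)\le\eta\rho^{n-1}$. The same bound holds on each link, as the integrand is nonnegative. By Lemma~\ref{lem:real}(b), the increment of $[y]_x$ along each edge $e$ is within $3\delta$ of $d_ev$, for some $d_e\in D_e$. These increments sum to zero around each square. Since $12\delta<|v|$, so do the integers $d_e$. They are therefore the increments of a solution.

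Dilate the body and the load by the factor $R$, and translate by an integer vector. We obtain a union of unit cubes $\Omega$ with a load $T$, and energies are multiplied by $R^n$. Choose $R=R_0N^2$, where $R_0$ is a large fixed integer with $\eta R_0\ge C_0+10$. By \eqref{eq:excess},
\begin{equation}\label{eq:test}
J(\Omega,T)+\int_\Omega V^*(T)\quad
\begin{cases}\le C_0N^2&\text{if the instance is solvable,}\\ \ge(C_0+10)N^2&\text{otherwise.}\end{cases}
\end{equation}
The diameter of $\Omega$ is polynomial in $N$, and $T$ takes its values in a fixed finite set.

\emph{Removing the real constants.} The construction involves finitely many real numbers, which need not be computable. They are the coordinates $t$ of the nodes and cells of the links, the entries of $T_*$ and of the $T_\sigma$, and the values of $V^*$ at these matrices. The body, and its partition into regions of constant load, depend on the coordinates only through the integers $\lfloor Rt\rfloor$.

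For uniformly bounded loads, minimizers of the relaxed problem satisfy $\int_\Omega|\nabla y|\le C|\Omega|$. Hence
\[
|J(\Omega,T)-J(\Omega,T')|\le C|\Omega|\,\|T-T'\|_\infty .
\]
Rounding the matrices and the values of $V^*$ to $O(\log N)$ binary digits thus changes each of the two terms in \eqref{eq:test} by at most $1$. Consequently there is a string of $O(\log N)$ bits, depending only on $N$, with which one call to \textsc{Energy}$(W)$ decides any instance of size $N$.

We dispense with this string by the self-reduction argument of Karp and Lipton \cite{KL}. Try all strings of that length, of which there are polynomially many. For each string, go through the edges, and replace $D_e$ by the first of its singleton subsets for which the resulting test answers ``solvable''. Abandon the string if there is no such singleton or if it produces an invalid input. At the end, check directly whether the chosen increments sum to zero around every square. Accept if this check succeeds for some string. An unsolvable instance is never accepted, and a solvable one is accepted when the correct string is tried. This completes the proof of Theorem~\ref{thm:main}. \qed

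\section{An example with Dirichlet boundary conditions}\label{sec:example}

We return to the setting of \cite{HKKS}, with no load and with a Lipschitz boundary condition $y_\partial$. In this section $J$ is the infimum of $\int_\Omega W(\nabla y)$ over $y_\partial+\Sob_0$. The value $\Jn$ is defined by \eqref{eq:LP} with $T=0$, and with \eqref{eq:stokes} strengthened to
\begin{equation}\label{eq:stokesD}
\int\mathcal N\omega\,d\mu=\int_{\partial\Omega}(\mathrm{id},y_\partial)^*\omega\qquad\text{for all smooth $(n-1)$-forms }\omega .
\end{equation}
It is known that twice a curve may bound less than twice the least area of the curve \cite{White}. The example below is in the same spirit. It uses a loop which is null-homologous but not null-homotopic.

\begin{theorem}[Unbounded gap for a polyconvex energy]\label{thm:dirichlet}
Let $\Omega=(-1,1)^2$. For every $\kappa>0$ there is a piecewise affine map $y_\partial$, not injective on $\partial\Omega$, such that $J>\kappa\Jn$ for the energy $W_\lambda$ of \eqref{eq:model} and all sufficiently large $\lambda$.
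\end{theorem}

\begin{proof}
Let $s>2$. Let $\alpha,\beta:[-1,1]\to\R^2$ be piecewise affine loops which go once around the boundaries of the squares $[0,s]^2$ and $[-s,0]^2$, respectively, and which equal $0$ for $|t|\ge1/2$. Let $X$ be the union of these two boundaries, and put
\[
y_\partial(x):=\alpha(x_1)+\beta(x_2).
\]
On $\partial\Omega$, this map is the commutator $\alpha\beta\alpha^{-1}\beta^{-1}$ in $X$.

\emph{Lower bound on $J$.} By density it suffices to consider Lipschitz maps $y$. Suppose that $y$ omits an interior point of each square. Then the commutator is contractible in a twice punctured plane whose fundamental group is free on $\alpha$ and $\beta$, which is false. So $y$ covers the interior of one of the squares, and the area formula gives $\int_\Omega|\det\nabla y|\ge s^2$. Since $W_\lambda(F)\ge\lambda(\det F-1)^2$ and $|\Omega|=4$, the Cauchy-Schwarz inequality yields
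\[
J\ge\lambda(s^2-4)^2/4 .
\]

\emph{Upper bound on $\Jn$.} Let $c=(\frac14,\frac14)$ and $Q_\pm=\pm c+(-\frac18,\frac18)^2$. Put $G(x)=y_\partial(x/|x|_\infty)$ and $\theta(x)=\min(1,2-2|x|_\infty)$. Define
\[
y_\pm(x):=G\bigl(x\mp\theta(x)c\bigr)\quad\text{on }\overline\Omega\setminus Q_\pm ,
\]
and
\[
\alpha_\pm(x):=\alpha(8x_1\mp2),\qquad\beta_\pm(x):=\beta(8x_2\mp2)\quad\text{on }\overline{Q_\pm}.
\]
The argument of $G$ has sup norm at least $1/8$, so $y_\pm$ is Lipschitz. It equals $y_\partial$ on $\partial\Omega$, and it equals $\alpha_\pm+\beta_\pm$ on $\partial Q_\pm$. It vanishes on $\overline{Q_\mp}$, because there the two coordinates of $x\mp c$ have a ratio between $3/5$ and $5/3$. On each side of $Q_\pm$, one of $\alpha_\pm,\beta_\pm$ vanishes identically. So on that side, the unordered pairs $\{\alpha_\pm,\beta_\pm\}$ and $\{y_+,y_-\}$ coincide.

Let $\mu$ be the mean of the occupation measures of $\alpha_\pm$ and $\beta_\pm$ over $Q_\pm$, and of $y_+$ and $y_-$ over the rest of $\Omega$. Apply the Stokes theorem to each of these six graphs. The terms on $\partial Q_\pm$ cancel, which proves \eqref{eq:stokesD}. All six maps take their values in the null set $X$, so their Jacobians vanish almost everywhere. Hence $\Jn\le C_s+4\lambda$, where $C_s=\int(|Z|^4+4)\,d\mu$ does not depend on $\lambda$.

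It remains to choose $s$ with $(s^2-4)^2>16\kappa$, and then $\lambda$ large.
\end{proof}

\section{Conclusions and perspectives}\label{sec:conclusion}

For traction problems with two-sided growth, the criterion of \cite{HKKS} describes exactly the materials for which the occupation measure LP never has a gap, with or without minors. Unless $\mathrm P=\mathrm{NP}$, it also describes exactly the rational polynomial materials for which \textsc{Energy}$(W)$ is solvable in polynomial time. For any other material, such guarantees require restrictions on the body or on the load. The obstruction is not caused by microstructure, since it is present for polyconvex energies, whose minimizers exist.

The following questions are not settled here.
\begin{itemize}
\item \emph{A classification for Dirichlet problems.} Theorem~\ref{thm:dirichlet} shows that polyconvexity does not suffice. The criterion must nevertheless differ from that of Theorem~\ref{thm:main}, because adding a minor to $W$ shifts $J$ and $\Jn$ by the same constant.
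\item \emph{Simple shapes.} The bodies used for Theorem~\ref{thm:main}(B) are frames with thin members and loops. We do not know which materials remain hard on convex bodies.
\item \emph{Orientation constraints.} Assumption~\ref{ass:growth} excludes energies that are infinite for $\det F\le0$. Treating them would require, among other things, junctions in Lemma~\ref{lem:real}(a) that preserve orientation.
\end{itemize}

\end{document}
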